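# Threshold-ALOHA over a Finite Horizon: The Optimal Trade-off Between Age and Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold-ALOHA, each of $n$ sources transmits with a fixed probability $\tau$ once its Age of Information (AoI) reaches a threshold $\Gamma$. Yavascan and Uysal found the optimal steady-state age to be $1.4169n$. We determine the least average age that the unmodified policy can sustain for $T$ slots, with probability tending to one as $n\to\infty$, when $\Gamma$, $\tau\le 1/2$ and the initial ages may be chosen. For $\ln n\ll\ln T\ll n$, it is
$$\frac e2\,n+(\kappa+o(1))\sqrt{n\ln T},\qquad \kappa\approx0.6974.$$
For $\ln T\sim\theta n$, it is $(W(\theta)+o(1))n$, where $W$ is given by a two-parameter optimization and rises from $e/2$ to the steady-state constant. The lower bounds hold for every initial condition. The matching upper bounds need only independent random initial ages. The proofs rest on representing threshold-ALOHA as a systematic scan of reversible single-bit updates.

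**Index Terms:** Slotted ALOHA, threshold-ALOHA, Age of Information, metastability, systematic scan

## I. Introduction

Age of Information measures the time since the freshest delivered update was generated. When many sensors share a collision channel, a small age requires deliveries that are both frequent and evenly spaced. Threshold-ALOHA (TA) [2], [3] spaces them by silencing each source for a fixed time after a success. A source needs no feedback beyond its own acknowledgements.

Yavascan and Uysal [1] derived the stationary distribution of TA and reported an optimal age of $1.4169n$. This is about 4% above the age $en/2$ of stationary age-based thinning (SAT) [4], in which every source follows the channel feedback in every slot. The obstacle is congestion. Raising $\tau$ spaces deliveries more evenly, but it creates a second, congested mode that eventually dominates the steady state.

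As noted in [1], passage between the two modes is exponentially slow. A network that must run for only $T$ slots can therefore use parameters whose steady state is congested, provided that congestion arrives after slot $T$. We determine how much can be gained in this way.

### A. Main Contributions

All results are asymptotic in $n$ and assume $\tau\le1/2$. The age bounds hold with probability tending to one.

- We represent TA as a systematic scan of reversible updates (Lemma 1). From this we bound the time spent at each number of active sources, for every initial condition (Lemma 2).
- For $\ln T\sim\theta n$, we find the optimal age $W(\theta)n$ over all parameters and initial conditions (Theorem 1).
- For $\ln n\ll\ln T\ll n$, we show that the optimum is $en/2+(\kappa+o(1))\sqrt{n\ln T}$, with $\kappa$ in closed form (Theorem 2). It is attained from a randomized start, with $\tau$ of order $n^{-3/4}(\ln T)^{-1/4}$ rather than $1/n$.
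- For the double-peak parameters of [1], we find the exponent of the time needed to recover from congestion (Corollary 2).

### B. Related Work

The bistability of ALOHA, and the time to congestion as a design criterion, go back to [5], [6]. There the state is a one-dimensional backlog, whereas TA remembers the last $\Gamma-1$ outcomes. Bistability of age-threshold access in a spatial model is studied in [7]. Simulations in [8] show that TA is sensitive to $\tau$ at moderate $n$.

Ages below $en/2$ are possible if the protocol is changed, for example by adding mini slots [9] or by forming a collision-free schedule [10], [11]. Our bounds concern TA itself. We know of no earlier determination of its finite-horizon optimum.

**Comparison to [1].** The stationary weights, the function $f$ and the single-source age formula used below are due to [1]. So is the suggestion to randomize the initial ages. That analysis lets $T\to\infty$ before $n\to\infty$ and takes $\tau$ proportional to $1/n$. We let $T$ grow with $n$ and impose no scaling on the parameters. The optimum of [1] reappears for large $\theta$.

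**Comparison to work on systematic scans.** Gaitonde and Mossel [12] compare the spectral gaps of systematic and random scans, and Jeon [13] treats the mean-field Ising model. Lemma 2 is a comparison in the same spirit, for occupation times. We prove it directly by the entropy production method, familiar from [14].

Section II gives the model and Section III the analysis. Section IV discusses the results, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $n$ sources on a slotted collision channel, and each generates a fresh packet whenever it transmits. The age $A_i[t]\ge1$ of source $i$ satisfies $A_i[t+1]=1$ if $i$ is the only transmitter in slot $t$, and $A_i[t+1]=A_i[t]+1$ otherwise. A source is *active* when $A_i[t]\ge\Gamma$. Active sources transmit independently with probability $\tau$, and the others are silent. The average age over $T$ slots is
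$$\Delta_T=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^nA_i[t].$$

The horizon $T$ depends on $n$. We write $L=\ln T$ and $\theta_n=L/n$, and assume throughout that
$$L/\ln n\to\infty,\qquad L=O(n).\tag{1}$$

A *design* specifies, for each $n$, an integer $\Gamma\ge1$, a probability $\tau\in(0,1/2]$ and a law for the initial ages. Some bound on $\tau$ is needed, because $\tau=1$ and $\Gamma=n$, with initial ages $1,\dots,n$, is a prearranged round robin.

We write *whp* for "with probability tending to one". The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

## III. Problem Definition and Analysis

We seek the least value below which a design can keep $\Delta_T$ whp. Let $M[t]$ be the number of active sources, which we call the *level*, and let $X[t]$ indicate a success in slot $t$. At level $m$, the success probabilities of a given active source and of the channel are
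$$h(m)=\tau(1-\tau)^{m-1},\qquad s(m)=m\,h(m).$$
The function $h$ is decreasing. Since $\tau\le1/2$, we have $0<s(m)\le1/2$ for $m\ge1$.

### A. The Success Register

Let $N=\Gamma-1\ge1$. For $t>N$, define $x[t]=(X[t-N],\dots,X[t-1])$. This vector lies in $\Omega=\{x\in\{0,1\}^N:|x|\le n\}$, where $|x|$ counts the ones. We assign to $x$ the level $n-|x|$, which belongs to $I=\{\max(0,n-N),\dots,n\}$.

Let $K$ be the kernel that overwrites $x_1$ with a Bernoulli variable of mean $s(n-|x|)$. Let $R$ be the rotation that moves the first coordinate to the last place. Let $\pi$ be the probability measure giving mass $u_m$ to each state of level $m$, where
$$u_m\,s(m)=u_{m-1}\,(1-s(m-1)).\tag{2}$$
Put $P_m=\binom N{n-m}u_m$ and $Q_m=(1-s(m))P_m$, so that $P_m/2\le Q_m\le P_m$.

**Lemma 1.** *For $t>N$, we have $M[t]=n-|x[t]|$, and $x[t]$ is a Markov chain with kernel $KR$. The measure $\pi$ is reversible for $K$ and invariant under $R$. With $\operatorname{logit}p=\ln\frac p{1-p}$,*
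$$\varphi(m):=\ln\frac{Q_m}{Q_{m-1}}=\operatorname{logit}\lambda_m-\operatorname{logit}s(m),\qquad \lambda_m=\frac{n+1-m}{\Gamma}.\tag{3}$$

*Proof.* At time $t>N$, a source is inactive exactly when it succeeded in one of the last $N$ slots. It cannot have succeeded twice in those slots. This gives the level and the kernel.

The kernel $K$ moves $(0,z)$, of level $m$, to $(1,z)$ with probability $s(m)$. It makes the reverse move with probability $1-s(m-1)$. Thus (2) is detailed balance. Rotation preserves the level, and hence $\pi$. Finally, (3) follows from (2) and $\binom N{n-m}/\binom N{n-m+1}=\lambda_m/(1-\lambda_m)$. ∎

The $P_m$ are the stationary probabilities of [1, Lemma 1]. The factorization $KR$ shows that the protocol visits $N$ bits in cyclic order and updates each one reversibly.

### B. How Long a Level Can Be Held

Let $\mu(m)=\frac1{T-N}\sum_{t=N+1}^T\Pr(M[t]=m)$.

**Lemma 2.** *Suppose that $2\le\Gamma\le4n$ and $\tau\ge1/(3n)$. For every initial law and all $m,m'\in I$,*
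$$\mu(m)\le C\left(\frac{Q_m}{Q_{m'}}+\frac{n^7}{T}\max_j\frac{Q_m}{Q_j}\right),$$
*where $j$ ranges over the levels between $m$ and $m'$, inclusive.*

*Proof.* See Appendix A. ∎

**Definition 1.** A level $m$ is *escapable* if there is $m'>m$ such that $Q_{m'}\ge n^7Q_m$ and $Q_j\ge n^{14}Q_m/T$ for all $m\le j\le m'$. We denote by $m_-$ the least level of $I$ that is not escapable.

The level $m_-$ exists because $n$ is not escapable. Under the assumptions of Lemma 2, each escapable level has $\mu(m)=O(n^{-7})$.

For the opposite direction we use a *randomized start centered at $m_0$*. Each source independently takes initial age $\Gamma$ with probability $m_0/n$, and otherwise takes a uniform age in $\{1,\dots,N\}$.

**Lemma 3.** *Let $n<\Gamma\le4n$, and let $\lambda=(n-m_0)/N$ be bounded away from $0$ and $1$. Suppose that the levels with $|m-m_0|\le c\sqrt{nL}$ belong to $I$ and satisfy*
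$$|s(m)-\lambda|\le C(1+|m-m_0|)/n.\tag{4}$$
*Under the randomized start, there is an event $\mathcal E$ that holds whp and has two properties. On $\mathcal E$, we have $|M[t]-m_0|\le C\sqrt{n\ln n}$ for $t\le N+1$. For all $t>N$ and $m\in I$,*
$$\Pr(\mathcal E,\ M[t]=m)\le n^C\,Q_m/Q_{m_0}.\tag{5}$$

*Proof.* See Appendix B. ∎

### C. From the Level to the Age

A source that succeeds with constant probability $q$ in each active slot has mean age [1]
$$D(q)=\frac{\Gamma(\Gamma-1)}{2(\Gamma-1+1/q)}+\frac1q .$$
This is the renewal-reward formula for a cycle of $N$ silent slots followed by a geometric wait. The next lemma requires no independence between sources.

**Lemma 4.** *Let $\Gamma\le4n$ and $1/(2n)\le q\le1$.*

*(i) Suppose that whp $h(M[t])\le q$ in all but a fraction $n^{-5}$ of the first $T$ slots. Then $\Delta_T\ge D(q)-1$ whp.*

*(ii) Suppose that whp $h(M[t])\ge q$ in all but a fraction $n^{-5}$ of these slots, and no age exceeds $n^3$ during them. Then $\Delta_T\le D(q)+1$ whp.*

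*Proof.* See Appendix C. ∎

**Proposition 1.** *If $\Gamma=1$, $\Gamma>4n$ or $\tau<1/(3n)$, then $\Delta_T\ge(2-o(1))n$ whp. For every other design,*
$$\Delta_T\ge\min\{2n,\,D(h(m_-))\}-1\quad\text{whp}.$$

*Proof.* If $\Gamma>4n$, any $4n$ consecutive ages of a source are distinct, which gives the claim. Now let $\Gamma\le4n$. If $\Gamma=1$ or $\tau<1/(3n)$, then $h(M[t])\le1/(2n)$ always. Lemma 4(i) applies with $q=1/(2n)$, and $D(q)\ge2n$.

In the remaining case, Lemma 2 shows that the expected fraction of slots with $M[t]<m_-$ is $O(n^{-6})$. Apply Markov's inequality and then Lemma 4(i), with $q=\max\{h(m_-),1/(2n)\}$. ∎

**Proposition 2.** *In the setting of Lemma 3, suppose that levels $m_0\le m_+\le b\le n$ satisfy the following:*

1. *$h(m_+)\ge1/(2n)$, $h(b)\ge c/n$ and $b-m_0\ge c\sqrt{nL}$;*
2. *$Q_m\le T^{-c}Q_{m_0}$ for $m_+<m\le b$;*
3. *either $b=n$ or $Q_b\le T^{-1-c}Q_{m_0}$.*

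*Then $\Delta_T\le D(h(m_+))+1$ whp.*

*Proof.* On $\mathcal E$, the level stays below $b$ until time $N+1$. After that it changes by at most one per slot. By (5), condition 3 and a union bound, whp $M[t]\le b$ for all $t\le T$. By (5), condition 2 and Markov's inequality, whp the level lies in $(m_+,b]$ in at most a fraction $n^{-5}$ of the slots. Both steps use (1).

The probability that some source fails in $n^3-\Gamma$ consecutive active slots, while the level is at most $b$, is at most $nT(1-c/n)^{n^3-\Gamma}$. This tends to zero, so Lemma 4(ii) applies. ∎

### D. Large Network Asymptotics

It remains to study the deterministic sequence $Q_m$. Define
$$\beta=-\ln(1-\tau),\qquad\eta=\frac{e^\beta-1}{\beta},\qquad\alpha=(n+1)\beta,\qquad r=\frac\Gamma{n+1}.$$
Note that $1\le\eta\le1/\ln2$ and $\eta=1+O(\beta)$. For a level $m$, put $k=m/(n+1)$ and $G=\beta m=\alpha k$. With $S(G)=Ge^{-G}$, the following identities are exact:
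$$\lambda_m=\frac{1-k}r,\qquad s(m)=\eta S(G),\qquad w:=\frac1{(n+1)h(m)}=\frac{e^G}{\eta\alpha}.$$
Moreover,
$$D(h(m))=(n+1)\,d(r,w)+O(1),\qquad d(r,w)=\frac{r+w}2+\frac{w^2}{2(r+w)}.\tag{6}$$
The function $d$ is increasing in each argument, and $d\ge\max\{r/2,w\}$.

If $r$ and $\alpha$ converge to limits $r>1$ and $\alpha\in(0,\infty)$, then $\varphi$ converges, uniformly for $k$ in compact subsets of $(0,1)$, to the function of [1]:
$$f(k)=\operatorname{logit}\frac{1-k}r-\operatorname{logit}S(\alpha k).$$
For large $\alpha$ we use instead the total descent
$$B=\sum_{j:\ \beta j\le7}\max\{-\varphi(j),0\},$$
where the sum runs over the levels at which $\varphi$ is defined.

**Lemma 5.** *Assume the conditions of Lemma 2. Evaluate $k$ and $w$ at $m_-$, and suppose that $d(r,w)\le3/2$. Then one of the following holds along a subsequence.*

*(a) The triple $(r,\alpha,k)$ converges. Its limit satisfies $r>1$, $0<\alpha<\infty$, $0<k<1/2$ and $f(k)\le0$. Also $\lim d(r,w)\ge e(1+k^2)/2$.*

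*(b) We have $\alpha\to\infty$ and $L-14\ln n\le B\le14/\beta$.*

*Proof.* We have $r\le3$, $w\le3/2$ and $k=w\,s(m_-)\le3/4$. Since $w\ge1/(\eta\alpha)$, the parameter $\alpha$ is bounded away from zero.

Suppose that $\alpha$ has a bounded subsequence, and pass to limits. If $1-k>rS(\alpha k)$, then $\varphi\ge c$ on the $cn$ levels following $m_-$, so $m_-$ is escapable. Hence $1-k\le rS(\alpha k)$. This gives $k>0$ and, writing $S=S(\alpha k)$,
$$d(r,w)\ge d\Big(\frac{1-k}S,\frac kS\Big)=\frac{1+k^2}{2S}\ge\frac e2(1+k^2).\tag{7}$$
As $5e/8>3/2$, we obtain $k<1/2$. Thus $r\ge e(1-k)>1$, and (a) follows.

Otherwise $\alpha\to\infty$, and $w\le3/2$ forces $m_-=o(n)$. For $j\le n/2$ we have $\lambda_j\ge1/8$, so $\varphi(j)\ge-2$. Hence $B\le14/\beta=o(n)$. If also $\beta j\ge7$, then $s(j)<0.01$ and $\varphi(j)\ge1$. It follows that $Q_{\lfloor n/2\rfloor}\ge e^{cn}Q_{m_-}$, and that $Q_j\ge e^{-B}Q_{m_-}$ at the intermediate levels. Since $m_-$ is not escapable, $e^{-B}<n^{14}/T$. ∎

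### E. Exponential Horizons

For fixed $r>1$ and $\alpha>0$, let $k_0$ be the smallest root of $f$, and let $F(x)=\int_{k_0}^xf$. Define the *depth* of the first peak by
$$H(r,\alpha)=\inf\Big\{\max_{[k_0,x]}(-F)\ :\ k_0<x<1,\ F(x)>0\Big\},\qquad\inf\emptyset=\infty.$$
If $f$ has three roots $k_0<k_1<k_2$ and $F(k_2)>0$, then $H=-F(k_1)$. If the first peak is the highest, then $H=\infty$. Set
$$W(\theta)=\inf\Big\{\frac{r(1+k_0^2)}{2(1-k_0)}\ :\ H(r,\alpha)\ge\theta\Big\}.\tag{8}$$

The objective equals $d(r,e^{\alpha k_0}/\alpha)$. The case $\theta=\infty$ is the steady-state problem, whose value is reported in [1] as $1.4169$. Our proofs need only the bound $W(\theta)\le17e/32<3/2$. It follows from the choice $\alpha=4$, $r=3e/4$, for which $1/4$ is the only root.

**Theorem 1.** *Let $\theta_n\to\theta\in(0,\infty)$ and $\varepsilon>0$.*

*(i) Every design satisfies $\Delta_T\ge(W(\theta)-\varepsilon)n$ whp.*

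*(ii) Some design with a randomized start satisfies $\Delta_T\le(W(\theta)+\varepsilon)n$ whp.*

*Proof.* Put $\bar r(k)=(1-k)/S(\alpha k)$. The sign of $f$ is that of $\bar r-r$, and the sign of $\bar r'$ is that of $\alpha k(1-k)-1$. On $(0,1/2]$, therefore, $\bar r$ first decreases and then possibly increases. So $\{f\le0\}\cap(0,1/2]$ is an interval.

(i) By Proposition 1 and (6), it suffices to prove $\lim d\ge W(\theta)$ along the subsequences of Lemma 5. Case (b) would give $L=o(n)$, so case (a) holds. Then $k_0\le k$, and $f\le0$ on $[k_0,k]$.

Suppose that $H(r,\alpha)<\theta$. There is then an $x$ with $F(x)>0$ and $F>-\theta$ on $[k_0,x]$. Necessarily $x>k$. Uniformly for $m_-\le j\le xn$,
$$\ln(Q_j/Q_{m_-})=n\,(F(j/n)-F(k))+o(n).$$
Since $F(k)\le0$, the level $m_-$ is escapable, a contradiction. Hence $H\ge\theta$, and $\lim d\ge d(r,e^{\alpha k_0}/\alpha)\ge W(\theta)$.

(ii) Choose $(\tilde r,\alpha)$ feasible in (8), with objective below $\min\{W(\theta)+\varepsilon/2,\,3/2\}$. Denote its functions and smallest root by $\tilde f$, $\tilde F$ and $\tilde k$. By (7), $\tilde k<1/2$. If its depth is finite, choose $x_b$ such that $\tilde F\le0$ on $[\tilde k,x_b]$ and $\tilde F(x_b)\le-\theta$. Otherwise put $x_b=1$.

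Now take $r$ slightly larger than $\tilde r$, with the same $\alpha$. Then $f<\tilde f$ and $k_0<\tilde k$, and $f<0$ on $(k_0,\tilde k]$. Hence $F\le\tilde F-c$ on $[\tilde k,x_b]$. Use
$$\Gamma=\lfloor rn\rfloor,\quad\tau=\alpha/n,\quad m_0=\lfloor k_0n\rfloor,\quad m_+=\lfloor\tilde kn\rfloor,\quad b=\lfloor x_bn\rfloor.$$

Condition (4) holds because $f(k_0)=0$ and $s$ is $O(1/n)$-Lipschitz. Condition 1 of Proposition 2 holds because $\alpha$ is fixed and $e^{\alpha\tilde k}/\alpha<3/2$. Conditions 2 and 3 follow from the bound on $F$. When $x_b=1$, we also use that $\varphi(j)<0$ for $j\ge(1-c)n$.

Thus whp $\Delta_T/n\le d(r,e^{\alpha\tilde k}/\alpha)+o(1)$. This is below $W(\theta)+\varepsilon$ when $r$ is close enough to $\tilde r$. ∎

### F. Subexponential Horizons

For shorter horizons a shallow peak suffices, and it can be placed near the throughput maximum $G=1$. Put $y=1/\alpha$. Then
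$$\ln\frac{s(m)}{\lambda_m}=\ln\frac{\eta r}e+\psi(G),\qquad\psi(G)=1+\ln G-G-\ln(1-yG).\tag{9}$$
For small $y$, the function $\psi$ is strictly concave on $(0,7]$. Let $G_*$ be its maximizer there. When the maximum of (9) is positive, define $\delta>0$ by
$$\delta^2/2=\ln(\eta r/e)+\psi(G_*).\tag{10}$$
We also set
$$\gamma=\frac{2e}{3(e-1)},\qquad\sigma=\sqrt{10}-1,\qquad\kappa=\frac{e\,(4-\sqrt{10})}{\sqrt{\gamma\sigma^3}}\approx0.6974.$$

**Lemma 6.** *Suppose that $y$, $\beta$ and $\delta$ tend to zero. Then $G_*=1+y+O(y^2)$, and the following hold.*

*(i) Uniformly for $|G-G_*|\le2\delta$,*
$$-\varphi(m)=\frac e{2(e-1)}\big(\delta^2-(G-G_*)^2\big)+o(\delta^2).$$
*At all other levels with $0<G\le7$, we have $\varphi(m)>0$. Consequently $B=(\gamma+o(1))\delta^3/\beta+o(1)$.*

*(ii) If $\beta=o(\delta^2)$ and $G=G_*-\delta+u$ with $u=O(\delta)$, then*
$$d(r,w)=\frac e2\Big(1+\frac{(\delta-y)^2}2+y^2+uy\Big)+o(\delta^2+y^2).$$

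*Proof.* See Appendix D. ∎

At the peak, where $u=o(\delta)$, the term $(\delta-y)^2/2$ is the cost of lost throughput and $y^2$ is the cost of uneven deliveries. The depth of the peak is about $\gamma n\delta^3y$. The optimal design minimizes the two costs subject to this depth being at least $\ln T$.

**Theorem 2.** *Let $\ln T/\ln n\to\infty$, $\ln T/n\to0$ and $\varepsilon>0$.*

*(i) Every design satisfies $\Delta_T\ge\frac e2n+(\kappa-\varepsilon)\sqrt{n\ln T}$ whp.*

*(ii) Some design with a randomized start satisfies $\Delta_T\le\frac e2n+(\kappa+\varepsilon)\sqrt{n\ln T}$ whp.*

*Proof.* For all $\delta,y>0$,
$$\frac e2\Big(\frac{(\delta-y)^2}2+y^2\Big)\ge\kappa\sqrt{\gamma\delta^3y},\tag{11}$$
with equality when $\delta=\sigma y$. Indeed, the derivative of $((t-1)^2/2+1)\,t^{-3/2}$ has the sign of $t^2+2t-9$, whose positive root is $\sigma$. Fix a small $\xi>0$.

(i) By Proposition 1 and (6), it suffices to bound $d(r,w)$ at $m_-$, along subsequences on which $d\le e/2+\kappa\sqrt{\theta_n}$. Case (a) of Lemma 5 is then impossible. Hence $y\to0$, $B\ge(1-o(1))L$ and $\beta\to0$.

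Since $B>0$, the maximum of (9) is positive, so $\delta$ is defined. Since $r\le2d\le e+o(1)$, we have $\delta\to0$. Lemma 6(i) now gives
$$\gamma\delta^3/\beta\ge(1-o(1))L,\qquad\text{that is,}\qquad\gamma\delta^3y\ge(1-o(1))\theta_n.\tag{12}$$
In particular, $\beta=o(\delta^2)$.

By Lemma 6(i), $Q$ increases over all levels with $G\le G_*-(1+\xi)\delta$. Between $G_*-(1+2\xi)\delta$ and $G_*-(1+\xi)\delta$, its logarithm gains at least $c\xi^2\delta^3/\beta$. By (12) and (1), this exceeds $7\ln n$. Every level with $G\le G_*-(1+2\xi)\delta$ is therefore escapable, and so $\beta m_-\ge G_*-\delta-2\xi\delta$.

Apply Lemma 6(ii) with $u=-2\xi\delta$, and use that $d$ increases in $w$. The quadratic form in (11) is positive definite, so the error terms are small relative to it. By (11) and (12),
$$d\ge\frac e2+(1-C\xi-o(1))\,\kappa\sqrt{\theta_n}.$$
Taking $\xi$ small proves (i).

(ii) Choose $\tau$ so that
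$$y=\Big(\frac{(1+\xi)\theta_n}{\gamma\sigma^3}\Big)^{1/4}.$$
Then choose $\Gamma$ so that (10) gives $\delta=(\sigma+o(1))y$. An integer choice is possible because a unit change in $\Gamma$ alters (10) by $O(1/n)=o(y^2)$. We have $\beta=o(\delta^2)$, and $\delta/\beta$ is of order $\sqrt{nL}$.

The right side of (9) has two zeros in $(0,7]$, namely $G_0=G_*-\delta+o(\delta)$ and $G_1=G_*+\delta+o(\delta)$. Put
$$m_0=\lfloor G_0/\beta\rfloor,\qquad m_+=\lfloor(G_0+\xi\delta)/\beta\rfloor,\qquad b=\lfloor G_1/\beta\rfloor.$$

For real $m$ with $|m-m_0|\le\delta/\beta$, we have $|1-G|=O(y)$. Hence
$$|s'(m)|=\eta\beta\,|1-G|\,e^{-G}=O(1/n).$$
Also $s(m)=\lambda_m$ at $m=G_0/\beta$. This proves (4), with $\lambda\to1/e$.

The sequence $Q$ is nonincreasing on $[m_0,b]$, and Lemma 6(i) gives
$$\ln\frac{Q_{m_0}}{Q_{m_+}}\ge c\xi^2L,\qquad\ln\frac{Q_{m_0}}{Q_b}=(1+\xi+o(1))L.$$
Finally, $h(b)\ge c\beta\gg1/n$. All conditions of Proposition 2 hold. By (6), Lemma 6(ii) and the equality case of (11), whp
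$$\Delta_T\le\frac e2n+(\kappa+C\xi+o(1))\sqrt{nL}.$$
Taking $\xi$ small proves (ii). ∎

## IV. Discussion

Table I compares the leading terms of the design in Theorem 2, as $\xi\to0$, with the steady-state optimum. The threshold must be set to the finer precision given by (10).

| | Steady state [1] | Horizon $T=e^L$, with $\ln n\ll L\ll n$ |
|---|---|---|
| $\Gamma$ | $2.21n$ | $en-1.504\,n^{3/4}L^{1/4}$ |
| $\tau$ | $4.69/n$ | $1.807\,n^{-3/4}L^{-1/4}$ |
| Active sources | $0.19n$ | $0.553\,n^{3/4}L^{1/4}$ |
| Average age | $1.4169n$ | $en/2+0.697\sqrt{nL}$ |

*Table I: Optimal operating points of threshold-ALOHA.*

The curve $W$ joins the two columns.

**Corollary 1.** *The function $W$ is nondecreasing. As $\theta\downarrow0$, we have $W(\theta)=e/2+(\kappa+o(1))\sqrt\theta$. For $\theta>1+\ln3$, we have $W(\theta)=W(\infty)$.*

*Proof.* Monotonicity is clear from (8). Let $\Delta^*(n,T)$ be the infimum of the median of $\Delta_T$ over all parameters and initial laws. Given $\theta^{(j)}\downarrow0$, Theorem 1 lets us choose increasing $n_j$, with $T_j=\lceil e^{\theta^{(j)}n_j}\rceil$, such that $\ln T_j/\ln n_j\to\infty$ and
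$$|\Delta^*(n_j,T_j)/n_j-W(\theta^{(j)})|\le\theta^{(j)}.$$
Theorem 2, applied along this sequence, gives the expansion.

In (8) we may assume $r\le3$. Then $f(k)\ge\ln((1-k)/3)$, so $F\ge-1-\ln3$. Any depth above $1+\ln3$ is therefore infinite. ∎

The same lemmas quantify the slow convergence in the double-peak case described in [1].

**Corollary 2.** *Let $\Gamma=\lfloor rn\rfloor$ and $\tau=\alpha/n$, with $1<r\le4$ and $\alpha$ fixed. Suppose that $f$ has roots $k_0<k_1<k_2$ and that $F(k_2)<0$. Put $\theta_c=\int_{k_1}^{k_2}f$, and let $\theta_n\to\theta\in(0,\infty)$.*

*(i) If $\theta>\theta_c$, then from every start and for every $\varepsilon>0$, the fraction of slots with $|M[t]/n-k_0|>\varepsilon$ tends to zero in probability.*

*(ii) If $\theta<\theta_c$, there is a start from which whp $M[t]>k_1n$ for all $t\le T$.*

*Proof.* For (i), use Lemma 2 with $m'=\lfloor k_0n\rfloor$. We have $\varphi\to f$ on compact sets, while $\varphi>0$ near $k=0$ and $\varphi<0$ near $k=1$. Thus, for $|m/n-k_0|>\varepsilon$, we get $Q_m/Q_{m'}\le e^{-cn}$ and $Q_m/Q_j\le e^{(\theta_c+o(1))n}$. For (ii), use Lemma 3 with $m_0=\lfloor k_2n\rfloor$, and sum (5) over $t\le T$ at the level $\lfloor k_1n\rfloor$. ∎

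These results have three limitations. First, the gain depends on the start, and the design of Theorem 2 becomes congested if it runs indefinitely. Second, the upper bounds hold in probability. We do not claim them for $\mathbb E\Delta_T$, to which a rare collapse can contribute heavily. Third, the error terms are not explicit. The two leading terms of Theorem 2 fall below $1.4169n$ once $n$ exceeds about $146\ln T$, but this is not a finite-$n$ guarantee.

## V. Conclusion and Future Directions

For $\tau\le1/2$ and a freely chosen start, we have determined the asymptotically optimal age of threshold-ALOHA at horizons from superpolynomial to exponential in $n$. The steady-state constant is binding only for exponentially long operation. For $\ln n\ll\ln T\ll n$, the policy matches the age $en/2$ of SAT to first order, and the least possible excess is $(\kappa+o(1))\sqrt{n\ln T}$.

Two questions remain open. One is the exact second term when $T$ is a fixed power of $n$, where the polynomial factors in Lemmas 2 and 3 matter. The other is whether the lower bound extends to every access probability that is nondecreasing in the age and at most $1/2$. The representation in Lemma 1 does not cover such rules.

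## Appendix A: Proof of Lemma 2

**Entropy production.** Let $\mu_t$ be the law of $x[t]$. Write $x=(x_1,z)$, and let $\Pi$ be the kernel that resamples $x_1$ from $\pi(\cdot\mid z)$. Then $K\Pi=\Pi K=\Pi$. For any law $\nu$, the chain rule for relative entropy gives
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu K\|\pi)=\mathrm{KL}(\nu\|\nu\Pi)-\mathrm{KL}(\nu K\|\nu\Pi K).$$

Since $s\le1/2$, we can write $K=\frac12K_0+\frac12K_1$, where $K_0$ sets $x_1=0$ and $K_1$ is a stochastic kernel. We have $\nu K_0=\nu\Pi K_0$. By convexity and data processing,
$$\mathrm{KL}(\nu K\|\nu\Pi K)\le\tfrac12\mathrm{KL}(\nu\|\nu\Pi).$$
Rotation preserves entropy relative to $\pi$, so telescoping yields
$$\sum_{t>N}\mathrm{KL}(\mu_t\|\mu_t\Pi)\le2\ln\frac1{\min_x\pi(x)}\le Cn^2.\tag{13}$$
The last step uses $|\Omega|\le2^{4n}$ and $1\le u_m/u_{m-1}\le3n2^n$.

**Averaging over time and rotations.** Let $\rho(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. It does not increase when a kernel is applied. Its square is jointly convex, and is at most both $\mathrm{KL}(\nu\|\nu')$ and $\|\nu-\nu'\|_1$.

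Let $\bar\mu$ be the average of $\mu_{N+1},\dots,\mu_T$, and put $\zeta=Cn/\sqrt T$. By (13), $\rho(\bar\mu,\bar\mu\Pi)\le\zeta$. Applying $K$ gives $\rho(\bar\mu K,\bar\mu\Pi)\le\zeta$, and hence $\rho(\bar\mu R,\bar\mu KR)\le2\zeta$. Also $\|\bar\mu-\bar\mu KR\|_1\le2/(T-N)$. Together these give $\rho(\bar\mu,\bar\mu R)\le3\zeta$.

The law $\nu=\frac1N\sum_{i=0}^{N-1}\bar\mu R^i$ is rotation invariant, and its level distribution is $\mu(\cdot)$. It satisfies $\rho(\bar\mu,\nu)\le3N\zeta$. Therefore
$$\rho(\nu,\nu\Pi)\le7N\zeta.\tag{14}$$

**Adjacent levels.** Put $g(j)=\mu(j)/P_j$. For $j-1,j\in I$, let $U$ be the set of states of level $j$ with $x_1=0$. Let $V$ be the set of states of level $j-1$ with $x_1=1$.

Under any rotation-invariant law, $x_1=1$ has conditional probability $(n-j)/N$ on level $j$. Hence
$$\nu(U)=g(j)\,\pi(U),\qquad\nu(V)=g(j-1)\,\pi(V),$$
with $\pi(U)\ge P_j/N$ and $\pi(V)\ge P_{j-1}/N$.

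The sets $U$ and $V$ are paired by flipping $x_1$, and $\Pi$ divides the mass of each pair in the ratio $u_j:u_{j-1}$. So there is a single number $a$ with $\nu\Pi(U)=a\pi(U)$ and $\nu\Pi(V)=a\pi(V)$. Applying (14) to each of the two sets, we obtain
$$\big|\sqrt{g(j)}-\sqrt{g(j-1)}\big|\le7N^{3/2}\zeta\,\big(P_j^{-1/2}+P_{j-1}^{-1/2}\big).$$

Sum this over the at most $n$ steps between $m$ and $m'$, and use $g(m')\le1/P_{m'}$:
$$\sqrt{\mu(m)}\le\sqrt{P_m/P_{m'}}+14nN^{3/2}\zeta\,\max_j\sqrt{P_m/P_j}.$$
Squaring and replacing $P$ by $Q$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

**The first $N$ slots.** For $t\le N+1$, let $Z[t]$ count the sources whose initial age is at most $N+1-t$. It is binomial with mean $\lambda(N+1-t)$, and $M[t]=n-Z[t]-\sum_{u<t}X[u]$. Thus
$$m_0-M[t]=(Z[t]-\mathbb EZ[t])+\sum_{u<t}\big(X[u]-s(M[u])\big)+\sum_{u<t}\big(s(M[u])-\lambda\big).$$

Whp the first two terms are each at most $\sqrt{n\ln n}$ in absolute value, for all $t\le N+1$. This follows from Hoeffding's inequality for the first and Doob's inequality for the second. By (4) and the discrete Gronwall inequality, we then have
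$$|M[t]-m_0|\le C\sqrt{n\ln n},\qquad t\le N+1.\tag{15}$$
The induction on $t$ stays within the range of (4), because $L\gg\ln n$.

**Comparison with independent bits.** Given the initial ages, the likelihood ratio of $(X[1],\dots,X[N])$ against independent Bernoulli($\lambda$) bits is $e^\Lambda$, where
$$\Lambda=\sum_{t\le N}\Big(X[t]\ln\frac{s(M[t])}\lambda+(1-X[t])\ln\frac{1-s(M[t])}{1-\lambda}\Big).$$
Until (15) fails, each summand has conditional mean and variance $O((s(M[t])-\lambda)^2)=O(\ln n/n)$. Chebyshev's inequality for the stopped martingale part gives $\Lambda\le C\ln n$ whp. Let $\mathcal E$ be the event that this bound and (15) both hold.

Under independent identically distributed bits, a string $x$ of level $m$ has probability at most $\binom N{n-m}^{-1}=\pi(x)/P_m$. In the range (15), equations (3) and (4) give $\varphi=O(\sqrt{\ln n/n})$. Hence $P_m\ge n^{-C}P_{m_0}$ in that range, and for every $x$,
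$$\Pr(\mathcal E,\ x[N+1]=x)\le n^C\pi(x)/P_{m_0}.$$

The event $\mathcal E$ is determined by the initial ages and the first $N$ slots. Since $\pi KR=\pi$, the inequality persists at all later times. Summing over a level gives (5). ∎

## Appendix C: Proof of Lemma 4

Let $J=n^3$ and $a^+=\min(a+1,J)$. Consider the chain on $\{1,\dots,J\}$ that moves from $a$ to $1$ with probability $q\mathbf 1\{a\ge\Gamma\}$, and otherwise moves to $a^+$. Its stationary mean $D_J$ satisfies
$$0\le D(q)-D_J\le(1-q)^{J-\Gamma}/q=o(1).$$
Every cycle has length at least $\Gamma$, so $D_J\ge\Gamma/2$.

Let $v(a)$ be the expected sum of the state minus $D_J$, from state $a$ until the next reset. Then $v(1)=0$, $|v|\le J(\Gamma+1/q)\le6n^4$, and
$$v(a)=a-D_J+(1-q\mathbf 1\{a\ge\Gamma\})\,v(a^+).$$
For $a\ge\Gamma$, the law of the time to reset does not depend on $a$. Hence $v(a)\ge v(\Gamma)=N(D_J-\Gamma/2)\ge0$.

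In the actual network, put $a_t=\min(A_i[t],J)$. The recursion for $v$ gives
$$a_t=D_J+\big(q-h(M[t])\big)\mathbf 1\{a_t\ge\Gamma\}\,v(a_t^+)+v(a_t)-\mathbb E[v(a_{t+1})\mid\text{past}].$$

Average this identity over $i$ and $t\le T$. The last two terms contribute a telescoping sum of size $O(n^4/T)$ and a martingale average with standard deviation $O(n^4/\sqrt T)$. Both vanish by (1).

Under the hypothesis of (i), the second term is nonnegative outside the exceptional slots. Those slots contribute $O(n^4\cdot n^{-5})=o(1)$. Since $A_i[t]\ge a_t$, part (i) follows. Under the hypothesis of (ii), the second term is nonpositive outside the exceptional slots, and $A_i[t]=a_t$ throughout. This proves (ii). ∎

## Appendix D: Proof of Lemma 6

We have
$$\psi'(G)=\frac1G-1+\frac y{1-yG},\qquad\psi''(G)=-\frac1{G^2}+\frac{y^2}{(1-yG)^2}.$$
Therefore $G_*=1+y+O(y^2)$ and $\psi(G_*)=y+y^2+O(y^3)$.

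(i) For $|G-G_*|\le2\delta$, we have $\psi''=-1+o(1)$. So (9) equals $\frac12(\delta^2-(G-G_*)^2)+o(\delta^2)$. In this range both $s(m)$ and $\lambda_m$ tend to $1/e$. The derivative of $\operatorname{logit}p$ with respect to $\ln p$ is $1/(1-p)$, which gives the formula for $\varphi$. By concavity, (9) is negative on the rest of $(0,7]$.

Consecutive levels are $\beta$ apart in $G$. Comparing the sum with an integral gives
$$B=\frac{e}{2(e-1)\beta}\int_{-\delta}^\delta(\delta^2-x^2)\,dx+o(\delta^3/\beta)+O(\delta^2),$$
and the first term equals $\gamma\delta^3/\beta$.

(ii) Here $\eta=1+o(\delta^2)$. By (10) and the definition of $w$, up to errors $o(\delta^2+y^2)$,
$$r=e\Big(1-y+\frac{\delta^2-y^2}2\Big),\qquad w=ey\,(1+y-\delta+u).$$
To the same accuracy, $r+w=e\,(1+(\delta-y)^2/2+uy)$ and $w^2/(r+w)=ey^2$. Substituting into (6) proves the claim. ∎

## References

[1] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1456–1470, 2021. arXiv:2007.09197.

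[2] D. C. Atabay, E. Uysal, and O. Kaya, "Improving age of information in random access channels," in *IEEE INFOCOM Workshops*, 2020.

[3] H. Chen, Y. Gu, and S.-C. Liew, "Age-of-information dependent random access for massive IoT networks," in *IEEE INFOCOM Workshops*, 2020.

[4] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, pp. 6548–6568, 2022.

[5] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, no. 4, 1975.

[6] L. Kleinrock and S. S. Lam, "Packet switching in a multiaccess broadcast channel: Performance evaluation," *IEEE Trans. Commun.*, vol. 23, no. 4, 1975.

[7] F. Zhao et al., "Age-threshold slotted ALOHA for optimizing information freshness in mobile networks," arXiv:2312.10888, 2023.

[8] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473, 2024.

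[9] M. Ahmetoglu, O. T. Yavascan, and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," *IEEE Internet Things J.*, vol. 9, no. 17, pp. 15484–15496, 2022.

[10] P. S. Dester, R. D. Souza, and P. Cardieri, "Analysis of the 1-persistent age threshold slotted ALOHA," *IEEE Commun. Lett.*, vol. 30, pp. 1066–1070, 2026.

[11] A. Topbas, A. Li, and E. T. Ceran, "Self-adaptive threshold ALOHA," arXiv:2609.14800, 2026.

[12] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136, 2024.

[13] S. Jeon, "Systematic scanning Glauber dynamics for the mean-field Ising model," arXiv:2307.10127, 2023.

[14] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Commun. Math. Phys.*, vol. 118, pp. 31–59, 1988.
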